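# Separating the Two Precision Parameters of a Kernel Stick-Breaking Process

Claude

*Autonomous unpublished manuscript*

**Summary.** A kernel stick-breaking process with Dirichlet process bases has two precision parameters: $\lambda$ for the locations and $\alpha$ for the atoms within a location. This article asks how well one sample of size $n$, drawn directly from the process, can separate them. For the constant kernel $K\equiv1$, the expected number of clusters of every size is symmetric in $(\alpha,\lambda)$. We show that both parameters can nevertheless be estimated, at the optimal rate $(\log n)^{-1/4}$. The model is locally asymptotically normal, the efficient variance for $\log\alpha$ and for $\log\lambda$ is $4(\alpha\log n)^{-1/2}$, and an explicit estimator attains it. Predictors change the answer. For Gaussian or exponential kernels on compact sets, with independent predictors having a density, all clusters with more than $n^{\epsilon}$ subjects can be grouped by location without error, with probability tending to one. The optimal rates become $(\log n)^{-1}$ for $\alpha$ and, when the kernel and the location and predictor laws are known, $(\log n)^{-1/2}$ for $\lambda$.

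*Keywords:* Cox process; Dirichlet process; Fisher information; Local asymptotic normality; Nested Chinese restaurant process; Random partition.

## 1. Introduction

This article concerns what a sample reveals about the hyperparameters of the kernel stick-breaking process (KSBP) of Dunson and Park (2008). The version used in their data analyses is

$$
G_{\mathbf x}=\sum_{h=1}^\infty P_h(\mathbf x)G_h^*,\qquad P_h(\mathbf x)=V_hK(\mathbf x,\Gamma_h)\prod_{l<h}\{1-V_lK(\mathbf x,\Gamma_l)\}, \tag{1}
$$

for $\mathbf x\in\mathcal X\subset\Re^p$. Here $K$ takes values in $[0,1]$, and the weights $V_h\sim\text{beta}(1,\lambda)$, locations $\Gamma_h\sim H$ and Dirichlet process (DP) bases $G_h^*\sim DP(\alpha G_0)$ are all independent. We take $G_0$ to be nonatomic.

A draw $\phi_i\sim G_{\mathbf x_i}$ first selects a location, with index $Z_i$, and then an atom at that location. Ties among $\phi_1,\ldots,\phi_n$ show which subjects share an atom, but not which atoms share a location. Raising either $\alpha$ or $\lambda$ produces more clusters. The technical report version of Dunson and Park fixes both at one, and reports posterior means of 5.4 occupied locations and 28.1 clusters in an epidemiologic study. Can data distinguish a few locations with many clusters each from many locations with few?

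For a single DP, the precision is consistently estimated from the number of clusters (Korwar and Hollander, 1973), and the optimal rate is $(\log n)^{-1/2}$. Likelihood theory is also available for Pitman–Yor partitions (Balocchi et al., 2022; Koriyama et al., 2022; Ascolani et al., 2026) and for Gibbs partitions (Koriyama, 2025). That work relies on a likelihood in product form. Under (1), the likelihood is instead a sum over all groupings of the clusters into locations.

When $K\equiv1$, the clusters form the second level of a nested Chinese restaurant process (Blei et al., 2010) whose first level is hidden. The same partition arises from the enriched DP of Wade et al. (2011) with a constant inner precision. Gnedin and Iksanov (2020) proved functional limit theorems for occupancy counts in nested schemes. Hoffmann and Krell (2011) estimated the splitting law of a fragmentation chain observed at a size threshold. We are not aware of previous results on estimating both precisions from the finer partition alone.

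We solve this problem, including the efficiency constant, through a connection with volatility estimation under measurement error, where fourth-root rates were established by Gloter and Jacod (2001). The hidden process here is a Poisson process and the unknown parameter is its jump size, so their Gaussian likelihood calculations do not apply. The main technical step is a sharp bound on the Fisher information that does not require computing the likelihood.

Section 2 represents the constant-kernel model as a Cox process. Section 3 constructs the estimator and establishes its efficiency. Section 4 treats kernels that vary with the predictor, and Section 5 comments on scope. The proofs follow Section 5.

Throughout, $T=\log n$ and $\beta=\alpha\lambda$. The $\phi_i$ are observed, and probabilities refer to the joint law of the process and the sample.

## 2. Dirichlet Process Mixtures of Dirichlet Processes

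### 2.1 *A Symmetry*

In Sections 2 and 3 we let $K\equiv1$. Then $G_{\mathbf x}=G$ is what Dunson and Park call a DP mixture of DPs, and the partition $\Pi_n$ of the subjects into clusters is sufficient.

The weight of the atom selected by the first subject is a product of independent $\text{beta}(1,\lambda)$ and $\text{beta}(1,\alpha)$ variables. Its law determines the expected number of clusters of each size for every $n$, so all of these expectations are unchanged when $\alpha$ and $\lambda$ are swapped. The same is true of

$$
\Pr(\phi_1=\phi_2)=\frac1{(1+\alpha)(1+\lambda)},
$$

and hence of the mean and variance of $G(\mathcal B)$ for every set $\mathcal B$. To separate the parameters, we use the dependence between clusters.

### 2.2 *Cox Process Representation*

Let $k(u)=\exp(-e^{-u})$ be the Gumbel distribution function. Let $\Xi$ be a Poisson process of *parents* on $(0,\infty)$ with intensity

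$$
\nu(ds)=\lambda(1-e^{-s})^{\alpha-1}ds .
$$

Each parent $s$ independently produces a Poisson process of offspring on $\Re$ with intensity $\alpha k(u-s)\,du$. Together, the offspring form a Cox process $X$ with intensity

$$
\Lambda(u)=\alpha\sum_{s\in\Xi}k(u-s). \tag{2}
$$

> **Lemma 1.** The sum $\gamma=\sum_{u\in X}e^{-u}$ is $\text{gamma}(\lambda,1)$ distributed. The ranked values of $\{e^{-u}/\gamma:u\in X\}$ have the law of the ranked weights of $G$.

The calculation behind Lemma 1 is a form of the known relation between beta and gamma processes (see Broderick et al., 2015).

Expression (2) suggests the rate. The function $\Lambda$ is a smoothed staircase with steps of height $\alpha$ arriving at rate $\lambda$, so it has drift $\beta$ and variance $\alpha\beta$ per unit length. A sample reveals $X$ up to about $u=T$. Over a window of length $\ell$, the staircase fluctuates by order $\ell^{1/2}$, while its level is measured with error of order $(T/\ell)^{1/2}$. These balance at $\ell\asymp T^{1/2}$. There are then about $T^{1/2}$ windows from which to estimate $\alpha\beta$, giving an error of order $T^{-1/4}$.

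## 3. Estimation and Efficiency

### 3.1 *The Estimator*

Let $J=\lceil\log T\rceil$ and $\mathcal S=[T/J,\,T-T/J)$. For $s\in\mathcal S$, let $\bar s$ be $s$ rounded down to a multiple of $T/J$. Given a tuning constant $a>0$, put $\ell_s=(\bar s/a)^{1/2}$ and

$$
c_s(u)=\frac{\operatorname{sgn}(u-s)}{2\ell_s^2}\,e^{-|u-s|/\ell_s}\,1\{|u-s|\le T/(2J)\}.
$$

With $n_1,n_2,\ldots$ denoting the cluster sizes, define

$$
B_a(s)=\sum_jc_s\{\log(n/n_j)\},
$$

which estimates the slope of $\Lambda$ near $s$. Let $\bar B_a$ be the average of $B_a$ over $\mathcal S$, and set

$$
\hat\alpha(a)=\int_{\mathcal S}\Big[\frac{\{B_a(s)-\bar B_a\}^2}{\bar B_a}-\frac{s}{4\ell_s^3}\Big]ds\ \Big/\int_{\mathcal S}\frac{ds}{4\ell_s}. \tag{3}
$$

This adapts the pre-averaging method of Jacod et al. (2009). The two-sided exponential weight is the efficient choice in the volatility problem (see Jacod and Mykland, 2015).

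Let $\tilde a$ be the positive integer multiple of $T^{-1/4}$ nearest to $\hat\alpha(1)$. Our estimators are

$$
\hat\alpha=\hat\alpha(\tilde a),\qquad\hat\beta=\bar B_{\tilde a},\qquad\hat\lambda=\hat\beta/\hat\alpha,
$$

with any undefined or nonpositive value replaced by one.

> **Theorem 1.** Let $K\equiv1$. Suppose the sample of size $n$ has parameters $(\alpha_n,\lambda_n)\to(\alpha,\lambda)\in(0,\infty)^2$, and let $\beta_n=\alpha_n\lambda_n$. Then
> $$
> \Big(\tfrac12(\alpha T)^{1/4}\log\frac{\hat\alpha}{\alpha_n},\ \ (\lambda T)^{1/2}\log\frac{\hat\beta}{\beta_n}\Big)\ \xrightarrow{d}\ \mathrm N(\mathbf 0,I_2). \tag{4}
> $$

It follows that distinct pairs $(\alpha,\lambda)$ give mutually singular laws for $G$, despite the symmetry of Section 2.1.

### 3.2 *Local Asymptotic Normality*

One might hope to improve on (3). The staircase (2) is highly non-Gaussian, and without noise a single step would reveal $\alpha$. The next result shows that this structure adds no information to first order.

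> **Lemma 2.** Condition on the first parent being at $s_0>0$. Let $I_L$ be the Fisher information about $\log\alpha$, with $\beta$ held fixed, in the restriction of $X$ to $(-\infty,L]$. As $L\to\infty$,
> $$
> I_L\le\{1+o(1)\}\,\tfrac14(\alpha L)^{1/2},
> $$
> uniformly for $(\alpha,\lambda)$ in compact subsets of $(0,\infty)^2$.

Fix $(\alpha,\lambda)$. For $\boldsymbol\eta\in\Re^2$, let $\pi_{n,\boldsymbol\eta}$ be the probability function of $\Pi_n$ at

$$
\alpha_{\boldsymbol\eta}=\alpha\exp\{2\eta_1(\alpha T)^{-1/4}\},\qquad\beta_{\boldsymbol\eta}=\beta\exp\{\eta_2(\lambda T)^{-1/2}\},\qquad\lambda_{\boldsymbol\eta}=\beta_{\boldsymbol\eta}/\alpha_{\boldsymbol\eta}.
$$

Let $\boldsymbol\Delta_n$ be the vector in (4) with $(\alpha_n,\beta_n)=(\alpha,\beta)$.

> **Theorem 2.** Let $K\equiv1$. For every $\boldsymbol\eta$, under $\pi_{n,\mathbf 0}$,
> $$
> \log\frac{\pi_{n,\boldsymbol\eta}(\Pi_n)}{\pi_{n,\mathbf 0}(\Pi_n)}=\boldsymbol\eta'\boldsymbol\Delta_n-\tfrac12\|\boldsymbol\eta\|^2+o_P(1).
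> $$

The number of occupied locations is the number of clusters in a DP sample, so it equals $\lambda_{\boldsymbol\eta}T+O_P(T^{1/2})$ uniformly over bounded $\boldsymbol\eta$. The Hájek–Le Cam local asymptotic minimax theorem (van der Vaart, 1998, Chapter 8) and Theorem 1 therefore give the following.

> **Corollary 1.** Let $K\equiv1$, and let $\theta$ be $\alpha_{\boldsymbol\eta}$, $\lambda_{\boldsymbol\eta}$ or the number of occupied locations. For any estimator $\tilde\theta$ and any bounded, continuous, nondecreasing loss $\Psi$,
> $$
> \lim_{c\to\infty}\liminf_{n\to\infty}\sup_{\|\boldsymbol\eta\|\le c}\mathrm E_{\boldsymbol\eta}\Psi\Big\{\tfrac12(\alpha T)^{1/4}\big|\log(\tilde\theta/\theta)\big|\Big\}\ \ge\ \mathrm E\,\Psi\{|\mathrm N(0,1)|\}.
> $$
> Equality holds for $\hat\alpha$, $\hat\lambda$ and $\hat\lambda T$, respectively.

In particular, the best relative accuracy for $\lambda$ depends only on $\alpha$.

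## 4. Predictor-Dependent Weights

### 4.1 *Conditions and Procedure*

We now let the kernel vary, under the following condition.

**Condition C.** The predictors are drawn independently from a law $\xi$ with compact support $\mathcal X$, independently of the process. The law $H$ is supported on a compact set $\mathcal L$. The kernel is Lipschitz on $\mathcal X\times\mathcal L$ and bounded below by some $\kappa>0$. Finally, $\xi\{\mathbf x:K(\mathbf x,\Gamma)=c\}=0$ for all $\Gamma\in\mathcal L$ and all $c$.

For compact $\mathcal X$ and $\mathcal L$, this covers the kernels $\exp(-\psi\|\mathbf x-\Gamma\|^2)$ and $\exp(-\psi\|\mathbf x-\Gamma\|)$ with any $\psi>0$, whenever $\xi$ has a Lebesgue density. Define

$$
m_\lambda(\mathbf x)=-\mathrm E\log\{1-V_1K(\mathbf x,\Gamma_1)\},\qquad m_*=\min_{\mathcal X}m_\lambda,\qquad M_\lambda(h)=-\log\int e^{-hm_\lambda}d\xi .
$$

Clusters at the same location have the same predictor distribution, which suggests a way to group them. Fix $\epsilon\in(0,1/4)$ and let $\zeta=\epsilon/(2p+4)$. Call a cluster *large* if it has more than $n^\epsilon$ subjects. Link two large clusters if the Wasserstein distance $W_1$ between their empirical predictor distributions is below $2n^{-\zeta}$. Call the connected components *groups*.

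Let $\hat N_g$ be the number of subjects in group $g$, and let $D_g$ be the number of its clusters of size at most $n^{-\epsilon}\hat N_g$. Set

$$
\check\alpha=\sum_gD_g\Big/\sum_g\log_+(n^{-2\epsilon}\hat N_g). \tag{5}
$$

Let $\hat h$ be the number of groups with $\hat N_g\ge n^{1/2}$, and let $\check\lambda$ solve $M_{\check\lambda}(\hat h)=T/2$. Undefined values are again replaced by one. Only $\check\lambda$ requires knowledge of $K$, $H$ and $\xi$.

### 4.2 *Recovery and Rates*

> **Theorem 3.** Assume Condition C.
>
> (i) With probability tending to one, any two large clusters are in the same group if and only if they have the same location index.
>
> (ii) We have $\check\lambda-\lambda=O_P(T^{-1/2})$ and
> $$
> T\log(\check\alpha/\alpha)\ \xrightarrow{d}\ \mathrm N\Big(0,\ \frac{2m_*}{\alpha(1-2\epsilon)^2}\Big).
> $$
>
> (iii) Suppose the $Z_i$ are also observed. With $\lambda$ known, the model is locally asymptotically normal in $\log\alpha$, with information $\alpha T^2/(2m_*)$. With $\alpha$ known, the laws at $\lambda$ and $\lambda+cT^{-1/2}$ are mutually contiguous for every $c$.

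Thus neither rate in (ii) can be improved, even by observing the location indices. For small $\epsilon$, the variance of $\check\alpha$ is arbitrarily close to the bound for that larger experiment.

## 5. Discussion

The two levels of a KSBP can be separated, but for a constant kernel this happens very slowly. At $\alpha=1$ and $n=2313$, the size of Dunson and Park's study, the asymptotic standard error $2(\alpha T)^{-1/4}$ of $\log\hat\alpha$ is about 1.2. Reducing it to 0.5 requires $\log n=256$. These figures only evaluate the limiting formula, and we have not studied finite-sample accuracy. Under Condition C, the kernel labels each large cluster with its location, and the rates for observed locations are restored.

In a mixture model, the $\phi_i$ are observed with noise. Our lower bounds still hold when the noise law is free of $(\alpha,\lambda)$, but we do not claim that they are attained. Condition C also excludes rectangular kernels and discrete designs, which we have not treated.

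## Proof of Lemma 1.

For a parent $s$, the values $e^{s-u}$ over its offspring form a Poisson process with intensity $\alpha y^{-1}e^{-y}dy$. Their sum $Y_s$ is $\text{gamma}(\alpha,1)$. It is independent of the ranked normalized values, which are the weights of a DP with precision $\alpha$ (Ferguson, 1973).

Substituting $r=e^s$, the family totals $e^{-s}Y_s$ form a Poisson process with intensity

$$
\int_1^\infty\frac{\lambda(1-1/r)^{\alpha-1}}{r}\,\frac{r^\alpha y^{\alpha-1}e^{-ry}}{\Gamma(\alpha)}\,dr=\frac{\lambda y^{\alpha-1}}{\Gamma(\alpha)}\int_1^\infty(r-1)^{\alpha-1}e^{-ry}dr=\frac{\lambda e^{-y}}{y}.
$$

Their sum is therefore $\text{gamma}(\lambda,1)$. After normalization they are the weights of a DP with precision $\lambda$, and each is split by an independent set of DP weights with precision $\alpha$. ∎

## Proof of Theorem 1.

We drop the subscript $n$ from the parameters. Bounds are uniform for $\alpha,\lambda,a$ in compact subsets of $(0,\infty)$. Define

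$$
A_a(s)=\int c_s\,dX-\mathrm E\int c_s\,dX,\qquad R_a=\int_{\mathcal S}A_a\,ds,\qquad Q_a=\int_{\mathcal S}A_a^2\,ds .
$$

*Step 1: moments.* Let $g_s(t)=(2\ell_s)^{-1}e^{-|t-s|/\ell_s}$. The truncation in $c_s$ changes the moments in this step by less than any power of $1/T$. Without it, $c_s=-g_s'$ and

$$
\tilde c_s(t):=\alpha\int c_s(u)k(u-t)\,du=\alpha\int g_s(t+y)k'(y)\,dy=\alpha g_s(t)\{1+O(1/\ell_s)\}.
$$

With the truncation, we still have $0\le\tilde c_s\le Cg_s$.

As $u\to\infty$, $\mathrm E\Lambda(u)=\beta u+\text{const}+O(e^{-u/2})$. Since $c_s$ is odd about $s$, the mean $\mathrm E\int c_s\,dX$ differs from $\beta$ by less than any power of $1/T$. Using $a'$ for the functions indexed by $s'$,

$$
\operatorname{cov}\{A_a(s),A_{a'}(s')\}=\int\tilde c_s\tilde c_{s'}\,d\nu+\int c_sc_{s'}\,\mathrm E\Lambda\,du. \tag{6}
$$

In particular, $\operatorname{var}A_a(s)=\beta\{\alpha/(4\ell_s)+s/(4\ell_s^3)\}+O(1/s)$, so

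$$
\mathrm EQ_a=\beta\int_{\mathcal S}\Big(\frac\alpha{4\ell_s}+\frac s{4\ell_s^3}\Big)ds+O(\log T). \tag{7}
$$

For $s'\le s$, the modulus of (6) is at most $Cs^{-1/2}\exp\{-c(s-s')/s^{1/2}\}$. This follows from $|c_s|\le g_s/\ell_s$ and from $\mathrm E\Lambda\le Cs'$ on the support of $c_{s'}$. When the two bandwidths have a common value $\ell$,

$$
\int g_s(t)g_{s'}(t)\{1+\operatorname{sgn}(t-s)\operatorname{sgn}(t-s')\}\,dt=\frac{e^{-|s-s'|/\ell}}{2\ell}. \tag{8}
$$

Hence, if $a,a'\to\alpha$, $s=T\tau$ and $s'=s+T^{1/2}y$, then $T^{1/2}$ times (6) converges to $\alpha\beta\,\omega(\tau,y)$, where

$$
\omega(\tau,y)=\tfrac12(\alpha/\tau)^{1/2}e^{-|y|(\alpha/\tau)^{1/2}},\qquad\int_0^1\!\!\int_\Re\omega=1,\qquad\int_0^1\!\!\int_\Re\omega^2=\frac{\alpha^{1/2}}2. \tag{9}
$$

Dominated convergence on $\{s'\le s\}$, together with symmetry, gives

$$
\operatorname{cov}(R_a,R_{a'})\sim\alpha\beta T,\qquad 2\iint_{\mathcal S^2}\operatorname{cov}\{A_a(s),A_{a'}(s')\}^2\,ds\,ds'\sim\alpha^2\beta^2(\alpha T)^{1/2}. \tag{10}
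$$

For $a=a'=1$, the same bound shows that these quantities are $O(T)$ and $O(T^{1/2})$.

*Step 2: cumulants.* The joint cumulant of variables $\int c_{s_i}dX$, $i\in D$, is

$$
\int\nu(dt)\sum_{\mathcal E}\prod_{E\in\mathcal E}\Big\{\alpha\int k(u-t)\prod_{i\in E}c_{s_i}(u)\,du\Big\}, \tag{11}
$$

where $\mathcal E$ ranges over partitions of $D$.

Consider a joint cumulant of $b$ variables of type $Q$ and $b'$ of type $R$, possibly with different values of $a$. By the formula of Leonov and Shiryaev (1959), its integrand is a sum of products of terms (11), taken over the indecomposable partitions of the $2b+b'$ factors $A$. The factors are centered, so each block has at least two elements. The number of blocks is thus $v_1\le b+b'/2$.

Fix one term of the expansion and form a graph. It has a vertex for each of the $b+b'$ variables $s$ and for each of the $v_1$ variables $t$. It also has a vertex for each variable $u$ belonging to a set $E$ with $|E|\ge2$. Let $v_2$ be the number of these. Each factor $A$ supplies one edge, of one of two kinds:

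- an edge from $s$ to $t$, with weight $\tilde c_s(t)\le CJT^{-1/2}\exp(-c|s-t|/T^{1/2})$;
- an edge from $s$ to $u$, with weight $|c_s(u)|\le CJT^{-1}\exp(-c|s-u|/T^{1/2})$.

The numbers $e_1,e_2$ of edges of the two kinds satisfy $e_1+e_2=2b+b'$ and $e_2\ge2v_2$. Joining each $u$ to its $t$ would make the graph connected, so there are at most $1+v_2$ components.

For a component with $v$ vertices that contains an $s$, integrating the exponential factors along a spanning tree gives $O(T^{(v+1)/2})$. Any other component is an isolated $t$. It carries a factor $k(u-t)\le k(T-t)$, whose $\nu$-integral is $O(T)$, so the same bound holds with $v=1$. Bound all other factors $k$ by one. The term is then $O(J^CT^{x/2})$, where

$$
x=(b+b'+v_1+v_2)+(1+v_2)-e_1-2e_2\le1-b+v_1 .
$$

After dividing each $Q$ by $T^{1/4}$ and each $R$ by $T^{1/2}$, the cumulant is $O(J^CT^{1/2-(b+b')/4})$. This tends to zero when $b+b'\ge3$. For $b=b'=1$ we have $v_1=1$, so the covariance is $O(J^CT^{1/2})=o(T^{3/4})$. For $b=2$ and $b'=0$, the terms with $v_1=1$ are $O(J^C)$, and those with $v_1=2$ sum to the second quantity in (10).

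Consequently, for deterministic $a\to\alpha$,

$$
\Big(\frac{Q_a-\mathrm EQ_a}{\alpha\beta(\alpha T)^{1/4}},\ \frac{R_a}{(\alpha\beta T)^{1/2}}\Big)\xrightarrow{d}\mathrm N(\mathbf 0,I_2). \tag{12}
$$

By (10), the vectors for two such sequences $a$ and $a'$ differ by $o_P(1)$. For $a=1$, the vector is $O_P(1)$.

*Step 3: from weights to counts.* Use Lemma 1 and put $y=\log\gamma=O_P(1)$. There are $O_P(T^2)$ points $u\le T-T^{1/2}$. Given $X$, each has a binomial count $n_u$ with mean at least $\exp(T^{1/2})/\gamma$. By Chebyshev's inequality, with probability tending to one, all of them satisfy

$$
|\log(n/n_u)-u-y|\le2\exp(-T^{1/2}/3).
$$

The remaining points receive $O_P\{T\exp(T^{1/2})\}$ subjects in total. For them, both $u+y$ and $\log(n/n_u)$ lie beyond the support of every $c_s$, with probability tending to one.

Since $\int_{\mathcal S}\{c_s(u)-c_s(u')\}^2ds\le C|u-u'|$, we may replace $B_a(s)$ by $\sum_{u\in X}c_s(u+y)$. The error in $L^2(\mathcal S)$ is smaller in probability than any power of $1/T$.

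The bandwidth is constant on each of $J-2$ intervals, so the shift $y$ only translates these intervals of integration. On $\{|y|\le J\}$, the change is confined to deterministic intervals of total length $O(J^2)$, on which the variance of $A_a$ is $O\{(J/T)^{1/2}\}$. Therefore

$$
\int_{\mathcal S}(B_a-\beta)\,ds=R_a+o_P(1),\qquad\int_{\mathcal S}(B_a-\beta)^2ds=Q_a+o_P(1).
$$

*Step 4: conclusion.* Let $a=1$ or $a\to\alpha$. Both $R_a$ and $Q_a$ are $O_P(T^{1/2})$, and the denominator of (3) is asymptotic to $(aT)^{1/2}/2$. Thus (7) yields

$$
\bar B_a-\beta=\frac{R_a}T+o_P(T^{-1/2}),\qquad\hat\alpha(a)-\alpha=\frac{2(Q_a-\mathrm EQ_a)}{\beta(aT)^{1/2}}+o_P(T^{-1/4}).
$$

Taking $a=1$ shows that $\tilde a-\alpha=O_P(T^{-1/4})$. With arbitrarily high probability, $\tilde a$ is therefore one of a bounded number of deterministic grid points tending to $\alpha$. These all give the same vector (12) up to $o_P(1)$, and (4) follows. ∎

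## Proof of Lemma 2.

The proof treats Fisher information as a Hilbert space norm on generating functionals, as in Duttweiler and Kailath (1973). It also uses the principle that the score of a sum can be obtained from one independent summand (Stam, 1959). We apply this principle to several summands at once.

It suffices to let the parameters converge along a sequence $L\to\infty$. Restrict $\nu$ to $(s_0,\infty)$, where its density $\nu'$ is bounded above and away from zero. Put $s_1=s_0+1$. Constants may depend on $s_0$.

*Step 1: a norm.* For $0<q\le1$, let $\Xi_q$ be Poisson with intensity $q\nu$. Let $X_q$ be the Cox process on $(-\infty,L]$ with intensity

$$
\Lambda_q(u)=\alpha\Big\{qk(u-s_0)+\sum_{s\in\Xi_q}k(u-s)\Big\}.
$$

The observation is $X_1$. The superposition of independent copies of $X_q$ and $X_{q'}$ is a copy of $X_{q+q'}$.

For measurable $f:(-\infty,L]\to[-1,0]$, write

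$$
e_f=\prod_{u\in X_q}\{1+f(u)\},\qquad z(s)=\alpha\int_{-\infty}^Lk(u-s)f(u)\,du,\qquad w(s)=e^{z(s)}-1 .
$$

Then $\log\mathrm Ee_f=q\{z(s_0)+\int w\,d\nu\}$. Since $k(u)\le e^u$, each of $|z(s)|$, $|z'(s)|$ and $|w(s)|$ is at most $\alpha e^{L-s}$.

Say that a random variable $S$ *represents* a functional $\sigma$ of $f$ if

$$
\mathrm E(Se_f)=\sigma(f)\,\mathrm Ee_f\quad\text{for all }f .
$$

The variable $S$ may depend on unobserved quantities. Let $\|\sigma\|_q$ be the smallest $L^2$ norm of such an $S$. Generating functionals determine finite signed measures, so $\mathrm E(S\mid X_q)$ is the same for every representing $S$, and it attains the minimum. The families $\sigma_t$ used below are weakly measurable in a separable Hilbert space, so their representing variables can be chosen jointly measurable.

The observation is a function of two Poisson processes of finite intensity: the offspring of $s_0$, and the other families having a point below $L$. Their log intensities are smooth in $\log\alpha$, with derivatives bounded linearly in family size. The model is therefore differentiable in quadratic mean, and this property passes to the observation (Le Cam and Yang, 1988). Its score represents the derivative of $\log\mathrm Ee_f$. Hence $I_L=\|\sigma_0\|_1^2$, where

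$$
\sigma_0=z(s_0)+\int(ze^z-w)\,d\nu+\alpha\int w(s)\log(1-e^{-s})\,\nu(ds). \tag{13}
$$

*Step 2: basic representations.* The Mecke formula (Last and Penrose, 2018, Chapter 4), applied to $\Xi_q$ and conditionally to $X_q$, gives (a) and (b) below. The Poisson likelihood ratio gives (c).

(a) The variable $q^{-1}\int b\,d(\Xi_q-q\nu)$ represents $\int bw\,d\nu$. It has mean zero and variance $q^{-1}\int b^2d\nu$.

(b) The variable $\int b\Lambda_q^{-1}(dX_q-\Lambda_q\,du)$ represents $\int bf\,du$. It has mean zero given $\Xi_q$, and variance $\int b^2\,\mathrm E\Lambda_q^{-1}du$.

(c) If $0\le b\le\alpha k(\cdot-s_0)$, the likelihood ratio of intensity $\Lambda_q+b$ to intensity $\Lambda_q$ represents $\exp\int bf\,du$. It has mean one and second moment $\mathrm E\exp(\int b^2/\Lambda_q)\le\exp(q^{-1}\int b)$.

We always have $\Lambda_q(u)\ge q\alpha k(u-s_0)$. For large $u$, we also have

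$$
\Lambda_q(u)\ge\alpha k(u^{1/2})\big\{q+\Xi_q(s_0,u-u^{1/2}]\big\}.
$$

Together with Jensen's inequality, this gives $\mathrm E\Lambda_q(u)^{-1}\sim(q\beta u)^{-1}$. Define

$$
\rho_q(t)=\alpha^2\int_\Re k'(u-t)\,\mathrm E\Lambda_q(u)^{-1}du .
$$

Substituting $y=e^{t-u}$ turns $k'(u-t)\,du/k(u-s_0)$ into $\exp\{-(1-e^{s_0-t})y\}\,dy$. It follows that $\rho_q$ is bounded on $[s_1,\infty)$, and that the range $u<t-t^{1/2}$ is negligible as $t\to\infty$. Thus $\rho_q(t)\sim\alpha/(q\lambda t)$.

Now $z'(t)=-\alpha\int k'(u-t)f(u)\,du$, and $k'$ is a probability density. So (b) and Jensen's inequality give:

(d) The functional $\int_{s_1}^\infty bz'\,dt$ has a representing variable of type (b) that is linear in $b$ and has variance at most $\int b^2\rho_q\,dt$.

Variables defined on independent copies can be multiplied to represent a product in the superposition. Likewise, in (a) or (d) we may take $b(t)$ to be a variable representing $\sigma_t$ in an independent copy. Conditioning on that copy gives, for $q\le1/2$,

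$$
\begin{aligned}
\|\sigma\tilde\sigma\|_{2q}&\le\|\sigma\|_q\|\tilde\sigma\|_q,\\
\Big\|\int_{s_0}^\infty\sigma_tw(t)\,dt\Big\|_{2q}^2&\le C_q\int\|\sigma_t\|_q^2\,dt,\\
\Big\|\int_{s_1}^\infty\sigma_tz'(t)\,dt\Big\|_{2q}^2&\le C_q\int\|\sigma_t\|_q^2\,\frac{dt}t .
\end{aligned}\tag{14}
$$

Write $\sigma=O_*(x)$ if $\|\sigma\|_q\le C_qx$ for every $q$, with $C_q$ free of $L$ and of the indices $s,t$. We use (14) only finitely many times.

*Step 3: the score is nearly quadratic.* For $s_0\le s\le t\le s+1$, (c) gives $e^{z(s)-z(t)}=O_*(1)$. Hence

$$
e^{z(s)}=\int_s^{s+1}\{1+w(t)\}e^{z(s)-z(t)}dt=O_*(1).
$$

For $s\ge s_1$ and $\ell=s^{1/2}$, integration by parts and (14) give

$$
w(s)=\frac1\ell\int_s^{s+\ell}w\,dt-\int_s^{s+\ell}\Big(1-\frac{t-s}\ell\Big)e^zz'\,dt=O_*(s^{-1/4}). \tag{15}
$$

Let $r=z-w+w^2/2-w^3/3+w^4/4$. Since $w'=(1+w)z'$, we have $r'=w^4z'$. By (14) and (15),

$$
r(s)=-\int_s^\infty w^4z'\,dt=O_*(s^{-1}).
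$$

We also have the exact identity

$$
ze^z-w=\tfrac12w^2+w\big(-\tfrac16w^2+\tfrac1{12}w^3-\tfrac14w^4+r\big)+r .
$$

The expression in parentheses is $O_*(s^{-1/2})$. On integrating over $[s_1,L]$, the second term on the right contributes $O_*\{(\log L)^{1/2}\}$ by (14). The third contributes $O_*(\log L)$ by the triangle inequality.

For the rest of (13), (b) gives $\|z(s)\|_q^2\le C_q\min(\log L,e^{L-s})$ for $s\ge s_0$, and (c) gives $\|w(s)\|_q^2\le C_qe^{L-s}$ for $s\ge L$. These bounds control $z(s_0)$ and the ranges $[s_0,s_1]$ and $[L,\infty)$. The last term of (13) is $O_*(1)$ by (a). Therefore

$$
\sigma_0=\tfrac12\int_{s_1}^Lw^2\,d\nu+O_*(\log L). \tag{16}
$$

*Step 4: the constant.* Fix $\delta\in(0,1)$. By (14) and (15), the range $[s_1,\delta L]$ in (16) contributes a norm of at most $C(\delta L)^{1/4}$, with $C$ free of $\delta$.

For $s\in[\delta L,L]$, define $g_s$ as in the previous proof, now with $\ell_s=(s/\alpha)^{1/2}$. Put $\chi_s(t)=\ell_s\operatorname{sgn}(s-t)g_s(t)$. Integration by parts gives $w(s)=w_1(s)+w_2(s)$, where

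$$
w_1(s)=\int_{s_1}^\infty(g_sw+\chi_sz')\,dt,\qquad w_2(s)=\int_{s_1}^\infty\chi_swz'\,dt+\tfrac12e^{-(s-s_1)/\ell_s}w(s_1).
$$

For fixed $\delta$, (14) and (15) show that $w_2(s)=O_*(L^{-1/2})$. Since $w^2=w_1^2+2ww_2-w_2^2$, another use of (14) gives

$$
\int_{\delta L}^Lw^2\,d\nu=\int_{\delta L}^Lw_1^2\,d\nu+O_*(1).
$$

Write $X_1$ as a superposition of $N\ge2$ independent copies of $X_{1/N}$. In copy $i$, let $Y_i(s)$ be the centered variable representing $w_1(s)$ that is supplied by (a) and (d). Then $\int_{\delta L}^Lw_1^2\,d\nu$ is represented by

$$
S=\frac1{N(N-1)}\sum_{i\ne j}\int_{\delta L}^LY_i(s)Y_j(s)\,\nu(ds).
$$

Terms belonging to different unordered pairs $\{i,j\}$ are orthogonal, so

$$
\mathrm ES^2=\frac2{N(N-1)}\iint\operatorname{cov}\{Y_1(s),Y_1(s')\}^2\,\nu(ds)\,\nu(ds').
$$

The variables in (a) and (d) are uncorrelated. The covariance kernel of $Y_1$ is therefore dominated, as a quadratic form, by

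$$
\Sigma(s,s')=\int_{s_1}^\infty\big(Ng_sg_{s'}/\nu'+\chi_s\chi_{s'}\rho_{1/N}\big)\,dt .
$$

Domination of positive operators implies domination of their Hilbert–Schmidt norms, so replacing the covariance by $\Sigma$ gives an upper bound for $\mathrm ES^2$.

Let $s=L\tau$ and $s'=s+L^{1/2}y$. By (8) and the asymptotics of $\rho_{1/N}$, the quantity $L^{1/2}\Sigma(s,s')$ tends to $(N/\lambda)\omega(\tau,y)$. For fixed $\delta$ and $N$, its modulus is at most $Ce^{-c|y|}$. It follows from (9) that

$$
\mathrm ES^2\le\{1+o(1)\}\frac N{N-1}(\alpha L)^{1/2}.
$$

Insert this in (16), then let $N\to\infty$ and $\delta\to0$. ∎

## Proof of Theorem 2.

Let $d$ denote the $L^2$ distance between square roots of densities. We first show that, when $\boldsymbol\eta$ and $\tilde{\boldsymbol\eta}$ differ in only one coordinate,

$$
\limsup_n d(\pi_{n,\boldsymbol\eta},\pi_{n,\tilde{\boldsymbol\eta}})\le\tfrac12\|\boldsymbol\eta-\tilde{\boldsymbol\eta}\|. \tag{17}
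$$

Let $L=T+T^{1/2}$. The expected sum of $e^{-u}$ over points $u>L$ is $O(Le^{-L})=o(1/n)$. The same bound holds for the offspring of parents beyond $L$. Discarding either set before sampling changes the law of $\Pi_n$ by $o(1)$ in total variation.

If only $\eta_2$ changes, then $\alpha$ is fixed, and it suffices to compare the parent processes on $(0,L]$. Their squared distance is at most

$$
\nu(0,L]\,\big\{(\beta_{\tilde{\boldsymbol\eta}}/\beta_{\boldsymbol\eta})^{1/2}-1\big\}^2\to\tfrac14(\eta_2-\tilde\eta_2)^2 .
$$

If only $\eta_1$ changes, it suffices to compare the restrictions of $X$ to $(-\infty,L]$. The two laws of the first parent converge in total variation to the same limit. Given that parent, the distance is at most

$$
\tfrac12\sup I_L^{1/2}\,\big|\log(\alpha_{\boldsymbol\eta}/\alpha_{\tilde{\boldsymbol\eta}})\big|,
$$

with the supremum taken over intermediate parameters. By Lemma 2, this is at most $\frac12|\eta_1-\tilde\eta_1|+o(1)$. Since $d^2$ is convex and bounded, averaging over the first parent and using the reverse Fatou lemma proves (17).

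The rest is an asymptotic version of the fact that equality in the Cramér–Rao bound forces an exponential family (Wijsman, 1973). Vary one coordinate $\eta$, holding the other fixed. Write $\Delta$ for the matching coordinate of $\boldsymbol\Delta_n$, and $\varphi_\eta$ for the root probability function. By Theorem 1, $\Delta$ converges in law to $\mathrm N(\eta,1)$ under $\eta$.

Put $\tau=\tanh\{\delta(\Delta-\eta-\delta/2)/4\}$. Expanding the square gives

$$
\|(1-\tau)\varphi_{\eta+\delta}-(1+\tau)\varphi_\eta\|^2\le\|\varphi_{\eta+\delta}-\varphi_\eta\|^2-2(\mathrm E_{\eta+\delta}\tau-\mathrm E_\eta\tau)+2(\mathrm E_{\eta+\delta}\tau^2+\mathrm E_\eta\tau^2).
$$

Since $\tau$ is a bounded continuous function of $\Delta$, the upper limit of the right side is at most

$$
\delta^2/4-\delta^2/2+\delta^2/4+O(\delta^4)=O(\delta^4).
$$

Fix $c>0$ and let $F_\eta=\varphi_\eta\exp(-\eta\Delta/2+\eta^2/4)\,1(|\Delta|\le c)$. The identity

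$$
(1+\tau)/(1-\tau)=\exp\{\delta(\Delta-\eta-\delta/2)/2\}
$$

shows that $\limsup_n\|F_{\eta+\delta}-F_\eta\|\le C\delta^2$, uniformly over bounded $\eta$. Summing over $N$ steps of size $\delta=\eta/N$ and letting $N\to\infty$ gives $\|F_\eta-F_0\|\to0$.

As $c$ is arbitrary, this is the required expansion along one coordinate. Apply it from $(0,0)$ to $(\eta_1,0)$, and then from $(\eta_1,0)$ to $(\eta_1,\eta_2)$. The first expansion implies mutual contiguity, so the two may be added. ∎

## Proof of Theorem 3.

*Location sizes.* Write $K_h=K(\cdot,\Gamma_h)$ and $h_n=\lceil2T/m_*\rceil$. For $0<b<\min(1,\lambda/2)$, the independent and identically distributed functions $\log(1-V_hK_h)$ are Hölder of order $b$, with square-integrable constant $C(1-V_h)^{-b}$. Thus $m_\lambda$ is continuous, and these functions obey the central limit theorem in $C(\mathcal X)$ (Jain and Marcus, 1975).

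Over $h\le h_n$, both $|\log V_h|$ and $|\log(1-V_h)|$ are uniformly $O_P(\log T)$. Ottaviani's maximal inequality therefore gives

$$
\log P_h(\mathbf x)=-hm_\lambda(\mathbf x)+O_P(T^{1/2}),\quad\text{uniformly in }h\le h_n,\ \mathbf x\in\mathcal X. \tag{18}
$$

The same estimate holds for the mass remaining after $h$ locations. Hence, with probability tending to one, no subject has $Z_i>h_n$.

Given the process, the number $N_h$ of subjects at location $h$ is binomial with success probability $\int P_h\,d\xi$. By Chebyshev's inequality and (18), uniformly in $h\le h_n$,

$$
\log(1+N_h)=\{T-M_\lambda(h)\}_++O_P(T^{1/2}). \tag{19}
$$

Here $M_\lambda(h)/h\to m_*$, and $m_*\le M_\lambda'(h)\le\max_{\mathcal X}m_\lambda$. Given the $Z_i$ and the predictors, the partitions within locations are independent Ewens partitions with parameter $\alpha$. In particular, there are $O_P(T^2)$ clusters.

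*Part (i).* Condition on the process and on the atom selected by each subject. The predictors are then independent, and those at location $h$ have law $\xi_h\propto P_h\,\xi$.

An empirical measure of $N$ independent points in $\mathcal X$ has expected $W_1$ error at most $CN^{-1/(p+2)}$, as is seen by binning at that mesh. By Markov's inequality and a union bound, with probability tending to one, every large cluster has empirical law at distance less than $n^{-\zeta}$ from its $\xi_h$. It remains to show that $W_1(\xi_h,\xi_l)>4n^{-\zeta}$ for all $h<l\le h_n$, with probability tending to one.

Let $\mu$ be the probability measure proportional to $P_l(1-V_hK_h)^{-1}\xi$. Neither $\mu$ nor $\xi_h$ depends on $V_h$. Moreover, $\int K_h\,d\xi_l=F(V_h)$, where

$$
F(v)=\frac{\int K_h(1-vK_h)\,d\mu}{\int(1-vK_h)\,d\mu},\qquad F'(v)=-\frac{\operatorname{var}_\mu K_h}{(1-v\int K_h\,d\mu)^2}\le-\operatorname{var}_\mu K_h .
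$$

The set $D=\{m_\lambda\le(1+\zeta/6)m_*\}$ has positive $\xi$-measure. By (18), with probability tending to one, $d\mu/d\xi\ge n^{-\zeta/2}$ on $D$ for all pairs $h<l\le h_n$. In that case

$$
\operatorname{var}_\mu K_h\ge c_0n^{-\zeta/2},\qquad c_0=\min_{\Gamma\in\mathcal L,\ c\in[0,1]}\int_D\{K(\mathbf x,\Gamma)-c\}^2\,\xi(d\mathbf x).
$$

Compactness and Condition C imply $c_0>0$.

This variance bound is an event that does not involve $V_h$. On it, because $K_h$ is Lipschitz, the inequality $W_1(\xi_h,\xi_l)\le4n^{-\zeta}$ confines $V_h$ to an interval of length $O(n^{-\zeta/2})$ determined by the other variables. Such an interval has probability $O(n^{-\zeta\min(1,\lambda)/2})$. A union bound over the $O(T^2)$ pairs proves (i).

*Part (ii).* We use two facts about an Ewens partition of $N$ subjects with fixed parameter $\alpha$ (Arratia et al., 1992). For $j\le N/2$, the expected number of clusters of size $j$ is at most $C/j$. The numbers of clusters of sizes $1,\ldots,b$ are jointly within total variation $Cb/N$ of independent Poisson variables with means $\alpha/j$.

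By (i), we may index groups by location, setting $\hat N_h=0$ when there is no large cluster at $h$. The first fact shows that $0\le N_h-\hat N_h\le T^2n^\epsilon$ for all $h$, with probability tending to one.

Only locations with $N_h>n^{2\epsilon}$ contribute to (5). Replacing $\hat N_h$ by $N_h$ therefore changes its denominator by $o_P(1)$. The numerator changes only if some large cluster has size between $n^{-\epsilon}N_h-T^2$ and $n^{-\epsilon}N_h$. This has probability $O(T^3n^{-\epsilon})$.

After the replacement, (19) shows that the denominator is

$$
U=\sum_h\log_+(n^{-2\epsilon}N_h)=\{1+o_P(1)\}\frac{(1-2\epsilon)^2T^2}{2m_*}.
$$

By the second fact, given the $N_h$, the numerator is within total variation $O(Tn^{-\epsilon})$ of a Poisson variable with mean $\alpha U+o(1)$. The limit law of $\check\alpha$ follows.

Next, (19) and the bound on $N_h-\hat N_h$ give $M_\lambda(\hat h)=T/2+O_P(T^{1/2})$, with $\hat h$ of order $T$. From

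$$
m_\lambda(\mathbf x)=\mathrm E\int_0^1\frac{K_1(\mathbf x)}{1-vK_1(\mathbf x)}(1-v)^\lambda\,dv
$$

we obtain $-\partial_\lambda m_\lambda\ge\kappa(1+\lambda)^{-2}$, and hence $-\partial_\lambda M_\lambda(h)\ge h\kappa(1+\lambda)^{-2}$. With probability tending to one, the equation for $\check\lambda$ thus has a unique root, and $\check\lambda-\lambda=O_P(T^{-1/2})$.

*Part (iii).* The law of the predictors and the $Z_i$ is free of $\alpha$. Given them, the model is an exponential family in $\log\alpha$ whose statistic is the total number of clusters. This is a sum of independent Bernoulli variables with success probabilities $\alpha/(\alpha+j)$, for $0\le j<N_h$ and $h\ge1$. By (19), its conditional variance is $\{1+o_P(1)\}\alpha T^2/(2m_*)$. Its third cumulant is bounded in modulus by its variance. The central limit theorem and a Taylor expansion give local asymptotic normality.

Finally, $\Pr(Z_i>h)\le\{1-\kappa/(1+\lambda)\}^h$. So, for a sufficiently large $C$ and locally uniformly in $\lambda$, the data can be generated from $V_1,\ldots,V_{\lceil CT\rceil}$ by a mechanism free of $\lambda$, up to an error $o(1)$ in total variation. These variables are a sample of size $O(T)$ from a regular exponential family, which gives the contiguity. ∎
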